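# Size-Independent Learning Rates for Block Belief Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Block belief propagation learning (BBPL) trains a Markov random field by refreshing one block of beliefs per gradient step. The cost of a step does not grow with the network, but the learning rate allowed by the existing analysis shrinks as the network grows. In this paper, we ask whether the learning rate can be independent of the network size too, and we show that the answer depends on the geometry of the graph. On grids and on all planar graphs of bounded degree, at any fixed interaction strength, random overlapping blocks of constant size admit a constant learning rate. With $n$ variables and condition number $\kappa$, BBPL then needs $O((n+\kappa)\log(n/\epsilon))$ local updates. On certain bounded-degree graphs of large girth, every family of bounded blocks that covers the vertices evenly fails. Inference still contracts, but at a learning rate of order $1/n$ the parameter oscillates for exponentially long.

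## Introduction

Markov random fields (MRFs) and conditional random fields (CRFs) are commonly trained on a variational likelihood, whose gradient is computed by convex belief propagation (BP) (Wainwright and Jordan 2008). On a large network, each gradient is expensive. Lu, Liu, and Huang (2019) proposed BBPL, which runs BP on one block, reuses the old beliefs everywhere else, and takes a gradient step at once. For templated models, the cost of an iteration then depends only on the block.

Cheap iterations help only if they make enough progress. Lu, Liu, and Huang assume that each block update contracts the inference error by a factor $1-c$, and they choose a learning rate proportional to $c$. Their bound is $O(\kappa^2c^{-1}\log(1/\epsilon))$ iterations. When the error is spread evenly over $n$ variables, a bounded block can remove only an $O(1/n)$ fraction of it. The network size thus leaves the iteration cost and returns in the learning rate.

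In this paper, we ask when this loss can be avoided. Fast contraction of inference turns out not to be enough. A second-order property is enough: the *gain* available from the next block update should itself contract. We show that overlapping blocks produce this property on graphs that can be cut into small pieces.

### Related Work

Regarding learning, inner-dual methods (Meshi et al. 2010; Hazan, Schwing, and Urtasun 2016) interleave message passing with parameter updates, but each gradient visits the whole network. When no edge joins different blocks, BBPL in random order is the stochastic average gradient method (SAG). Size-independent learning rates are known in that case (Schmidt, Le Roux, and Bach 2017; Morin and Giselsson 2019), and they are the model for our positive result. SAG and related methods have been applied to CRFs with many independent examples (Schmidt et al. 2015; Le Priol, Piché, and Lacoste-Julien 2018). These analyses do not cover blocks inside one connected network, where an update depends on the stale beliefs around it.

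Regarding saddle-point problems, randomized block methods obtain guarantees by adding augmentation or extragradient steps (Gao, Xu, and Zhang 2016; Nguyen et al. 2026). They assume block-separable constraints or globally smooth objectives. The convex BP problem has neither, and BBPL uses no such correction.

Regarding inference, overlap is known to speed up Schwarz methods on graphs (Shin, Zavala, and Anitescu 2018), and random decompositions give approximate inference on minor-free graphs (Jung and Shah 2006). We use these tools to stabilize learning. Our second-order property is an analogue of convex entropy decay for Markov chains (Caputo, Dai Pra, and Posta 2009) and of convex optimization curves for gradient descent (Barzilai, Shamir, and Zamani 2025). The squared-velocity term in our Lyapunov function follows Krasovskii's method (Feijer and Paganini 2010).

### Contributions

We give an explicit condition on the blocks under which BBPL converges linearly with a size-independent learning rate. The resulting complexity is additive in the network size and the condition number. Blocks of constant size meet the condition on every bounded-degree graph that excludes a fixed minor. To our knowledge, this is the first such guarantee for BBPL with interacting blocks. We also construct a model on which all evenly covering families of bounded blocks fail. Thus, the guarantee for SAG does not extend to general networks, even with a strongly convex objective and contractive inference.

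## Background

This section fixes the objective and the block update.

### Convex Belief Propagation

Let $G=(V,E)$ have $n$ vertices with $q$ states each, and let $\mathbb L(G)$ be its local marginal polytope. Convex BP uses the negative entropy

$$B^*(\tau)=-\sum_{u\in V}\rho_uH(\tau_u)+\sum_{e\in E}\rho_eI(\tau_e),$$

where $H$ is entropy, $I$ is mutual information, and $\rho_u,\rho_e>0$. We assume that $B^*$ is $\mu$-strongly convex on $\mathbb L(G)$ in the Euclidean norm. This holds if $-B^*$ is any combination of node and edge entropies with weights at least $\mu$.

### The Learning Objective

The potentials are $\vartheta(\theta)=\vartheta^0+M^\top\theta$, where $M$ is a feature matrix and $\vartheta^0$ is fixed. Let $\bar w$ be the empirical feature vector per vertex. Let $r$ be a closed convex regularizer with domain $\Theta$, such as zero or the indicator of a closed convex set. Define

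$$\Phi(\theta,\tau)=\frac{\langle\vartheta(\theta),\tau\rangle-B^*(\tau)}{n}-\langle\theta,\bar w\rangle+r(\theta),\qquad L(\theta)=\max_{\tau\in\mathbb L(G)}\Phi(\theta,\tau).$$

Several training examples are handled by taking their disjoint union. The approximate gradient is $g(\tau)=M\tau/n-\bar w$, and the *inference gap* is $\Gamma(\theta,\tau)=L(\theta)-\Phi(\theta,\tau)$.

We assume that $L$ has a nonempty set $\Theta^*$ of minimizers and that, for some $\beta>0$,

$$L(\theta)-L^*\ge\tfrac\beta2\operatorname{dist}(\theta,\Theta^*)^2\qquad(\theta\in\Theta).\tag{1}$$

This is weaker than strong convexity and allows overcomplete parameters.

### Block Updates

A block is a nonempty set $V_i\subseteq V$, together with the set $E_i$ of edges that touch it. BBPL runs BP on $(V_i,E_i)$ to convergence with all other beliefs held fixed. The fixed-point equations are the optimality conditions of

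$$T_i(\theta,\tau)=\arg\max\{\Phi(\theta,\tau'):\ \tau'\in\mathbb L(G),\ \tau'=\tau\text{ outside }(V_i,E_i)\}.$$

We take $T_i$ as the definition of the update. As in the original analysis, blocks are solved exactly.

## Learning with Overlapping Blocks

This section states the algorithm, the convergence theorem, and its consequence for planar networks.

### Algorithm Description

Call a family $V_1,\dots,V_D$ *balanced* if every vertex lies in the same number $m$ of blocks. Repeated blocks are allowed. A partition is balanced, and so is the collection of all parts of $m$ partitions. A uniformly random block contains a given vertex with probability $1/N$, where $N=D/m$. We call $N$ iterations a *pass*. If blocks have at most $b$ vertices, then $n/b\le N\le n$.

**Algorithm 1: BBPL in random order**

1. Start from $\theta_0\in\Theta$ and $\tau_0\in\mathbb L(G)$ with positive node beliefs.
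2. For $t=1,2,\dots$:
   - Set $\theta_t=\operatorname{prox}_{\alpha r}(\theta_{t-1}-\alpha g(\tau_{t-1}))$.
   - Draw $i_t$ uniformly and independently, and set $\tau_t=T_{i_t}(\theta_t,\tau_{t-1})$.

For $r=0$ and $m=1$, this is the random-order algorithm of Lu, Liu, and Huang. The vector $g$ is updated in place using only $M_i$, the columns of $M$ that belong to $(V_i,E_i)$.

### Convergence Analysis

Write $\operatorname{osc}$ for the maximum entry minus the minimum entry. Measure the strength of an edge by

$$\Lambda_e=q\rho_e(e^{4\omega_e}-1),\qquad \omega_e=\sup_{\theta\in\Theta}\operatorname{osc}\vartheta_e(\theta)/\rho_e.$$

For $e=uv$, let $m_e$ be the number of blocks that contain $u$ but not $v$. By balance, it is also the number that contain $v$ but not $u$. Set

$$\Lambda=\max_u\sum_{e\ni u,\ m_e>0}\Lambda_e,\qquad \chi=\max_u\sum_{e\ni u,\ m_e>0}\frac{m_e}{m}\Lambda_e.$$

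We require $\Lambda<\infty$. If pairwise potentials are learned, a bounded $\Theta$ ensures this.

**Assumption 1 (thin cuts).** $\displaystyle\frac\chi\mu\Big(2+\frac\Lambda\mu\Big)\le\frac17$.

Informally, an edge may be as strong as we like, provided that the blocks rarely cut it. The assumption involves only the model and the blocks, so it can be checked before learning.

Let $\eta=N\max_i\|M_i\|^2/(n\mu)$, with $\|\cdot\|$ the operator norm. This is the analogue of the largest component smoothness constant in SAG, and we write $\kappa=\eta/\beta$. For fixed $\mu$ and bounded blocks, degrees, states and features, $\eta$ is bounded independently of $n$.

**Theorem 1.** *Suppose that a balanced family satisfies Assumption 1 and that $0<\alpha\le1/(4\eta)$. Then Algorithm 1 satisfies*

$$\mathbb E\big[L(\theta_t)-L^*+\Gamma(\theta_t,\tau_t)\big]\le16NC_0\,(1+\delta)^{-t},\qquad \frac1\delta=16N+\frac1{\alpha\beta},$$

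*where*

$$C_0=L(\theta_0)-L^*+\Gamma(\theta_0,\tau_0)+\frac{\|\theta_1-\theta_0\|^2+\operatorname{dist}(\theta_0,\Theta^*)^2}{2\alpha}.$$

With $\alpha=1/(4\eta)$, accuracy $\epsilon$ takes $O((N+\kappa)\log(NC_0/\epsilon))$ iterations. Once $N\ge\kappa$, learning costs only a logarithmic number of passes.

*Proof sketch.* Define the gain of a block and the mean gain by

$$d_i(\theta,\tau)=\Phi(\theta,T_i(\theta,\tau))-\Phi(\theta,\tau),\qquad \Delta=\frac1D\sum_id_i.$$

The stored gradient acts as a velocity for $\theta$, and $\Delta$ acts as a potential energy. A block update can add energy by unlocking larger gains in nearby blocks. We first bound $\Delta$ below by the inference gap. We then show that, with thin cuts, an update decreases $\Delta$ on average. A Lyapunov function combines the two facts. The appendix gives the full argument. $\square$

### Application to Grids and Planar Networks

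**Corollary 1.** *Fix an excluded minor, a value $\mu>0$, and upper bounds on the degree, $q$, the $\Lambda_e$, and the column norms of $M$. There are constants $b$ and $\alpha>0$ such that every such network has a balanced family, with blocks of at most $b$ vertices, on which Algorithm 1 reaches expected error $\epsilon$ in $O((n+1/\beta)\log(nC_0/\epsilon))$ iterations.*

*Proof.* We use the following theorem (Klein, Plotkin, and Rao 1993; Fakcharoenphol and Talwar 2003). For every $\gamma\in(0,1)$, a graph excluding a fixed minor has a random partition that cuts each edge with probability at most $\gamma$ and whose parts have diameter $O(1/\gamma)$ in the metric of the graph.

Approximating the probabilities by rationals gives a list of $m$ partitions with $m_e/m\le2\gamma$. Their parts form a balanced family with $\chi\le2\gamma\Lambda$, so a small constant $\gamma$ gives Assumption 1. The degree bound makes the parts bounded in size, and hence $\eta$ is bounded. Theorem 1 applies. $\square$

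On a grid, the family is explicit. Take all $\ell^2$ shifts of the tiling by $\ell\times\ell$ squares. Then $m_e/m=1/\ell$, so any $\ell\ge7(\Lambda/\mu)(2+\Lambda/\mu)$ suffices.

## Oscillation on Networks of Large Girth

In a graph of large degree and large girth, small blocks cut most of the edges they touch. The next theorem shows that BBPL can then fail at a very small learning rate.

**Theorem 2.** *There are absolute constants $h,k,c_1,C_1,C_2>0$ and a binary templated model, with one parameter in a compact interval, for which the following holds. Let $G$ be bipartite with degrees $h$ and $k$ on its two sides, girth greater than $2b$, and $n\ge C_2b^2$ vertices. Then $L$ is a strongly convex function that does not depend on $G$. For every balanced family with blocks of at most $b$ vertices:*

1. *At each fixed $\theta$, a random block update contracts the expected inference gap by a factor $1-c_1/N$.*
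2. *Run Algorithm 1 with $\alpha=C_1/N\le C_1b/n$, from $\theta_0=1/10$ and fully converged beliefs. With probability at least $1-e^{-c_1n/b^2}$, every stretch of $C_2N$ consecutive iterations among the first $e^{c_1n/b^2}$ contains both an iterate $\theta_t\le-1/10$ and an iterate $\theta_{t'}\ge1$.*

Arbitrarily large graphs of this kind exist for every $b$ (Füredi et al. 1995).

No larger learning rate is safe for the model class either. Given $\alpha\ge C_1/N$, multiply $M$ and $\bar w$ by $\sqrt{C_1/(\alpha N)}\le1$, and divide $\Theta$ and $\theta_0$ by the same factor. The potentials and beliefs then follow exactly the same trajectory.

*Proof sketch.* Each high-degree variable can switch off at once, but it can switch on only after all $k$ of its neighbors have done so. Small blocks rarely contain two of these neighbors, so switching on takes about $\log k$ passes. During this delay the parameter overshoots, and the overshoot starts the next cycle. The appendix follows one cycle in detail. $\square$

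## Conclusion

We asked whether the learning rate of BBPL, like its iteration cost, can be independent of the network size. It can on planar networks of bounded degree, where overlapping blocks make the mean gain contract. On some networks of large girth it cannot, for any balanced family of bounded blocks.

Several questions remain. Our results concern random order and exact block solves, and we have not tested them experimentally. Our block size is exponential in the interaction strength, and the degrees in Theorem 2 are very large. It would also be interesting to know whether some model oscillates on every bounded-degree graph class that has no bounded blocks with arbitrarily thin cuts.

## Proof of Theorem 1

We first eliminate the edge beliefs. Until Step 3, fix $\theta\in\Theta$. Let $x=(\tau_u)_{u\in V}$, and define

$$w_e(p,p')=\min_{\pi}\{\rho_eI(\pi)-\langle\vartheta_e,\pi\rangle\},$$

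$$\Psi(x)=-\sum_u\big(\rho_uH(x_u)+\langle\vartheta_u,x_u\rangle\big)+\sum_{uv\in E}w_{uv}(x_u,x_v),$$

where $\pi$ ranges over the couplings of $p$ and $p'$. As a partial minimum of $B^*-\langle\vartheta,\cdot\rangle$, the function $\Psi$ is $\mu$-strongly convex. All derivatives are taken at positive beliefs, in directions that sum to zero at each vertex.

The first lemma is a quantitative form of a known regularity property of entropic transport (Carlier and Laborde 2020).

**Lemma 1.** *The function $w_e$ is smooth, its gradient is bounded, and $\|\nabla^2w_e\|\le\Lambda_e$.*

*Proof.* Drop the index $e$. The optimal coupling is $\pi(j,l)=p(j)p'(l)Q(j,l)$, where

$$Q(j,l)=e^{(\vartheta(j,l)-\varphi(j)-\psi(l))/\rho},\qquad \sum_lQ(j,l)p'(l)=\sum_jQ(j,l)p(j)=1.\tag{2}$$

The functions $\varphi,\psi$ are the two BP messages. After fixing an additive constant, they are smooth in $(p,p')$ by the implicit function theorem, and $\nabla w=-(\varphi,\psi)$. Equation 2 gives $\operatorname{osc}\varphi,\operatorname{osc}\psi\le\operatorname{osc}\vartheta$, so the gradient is bounded.

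The products $Q(j,l)Q(j',l')$ and $Q(j,l')Q(j',l)$ differ by a factor of at most $e^{2\omega}$. Averaging against $p(j')p'(l')$ gives $e^{-2\omega}\le Q\le e^{2\omega}$.

Differentiate Equation 2 in a direction $(y,y')$:

$$\dot\varphi(j)+\sum_lQ(j,l)p'(l)\dot\psi(l)=\rho\sum_lQ(j,l)y'(l).$$

The stochastic matrix $Q(j,l)p'(l)$ dominates $e^{-2\omega}p'(l)$, so it contracts oscillation by $1-e^{-2\omega}$. Hence

$$\operatorname{osc}\dot\varphi\le(1-e^{-2\omega})\operatorname{osc}\dot\psi+\rho(e^{2\omega}-e^{-2\omega})\|y'\|_1.$$

Adding the symmetric inequality gives $\operatorname{osc}\dot\varphi+\operatorname{osc}\dot\psi\le\rho(e^{4\omega}-1)(\|y\|_1+\|y'\|_1)$. Since $y$ and $y'$ sum to zero,

$$|\langle\dot\varphi,y\rangle+\langle\dot\psi,y'\rangle|\le\tfrac12\rho(e^{4\omega}-1)(\|y\|_1+\|y'\|_1)^2\le\Lambda_e(\|y\|^2+\|y'\|^2).\quad\square$$

The node entropies have infinite slope at the boundary, while the $w_e$ have bounded gradients. Thus the minimizer $x^*$ of $\Psi$ is positive, and block updates keep $x$ positive.

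Let $x^i$ be the node beliefs after updating block $i$. Define

$$F(x)=\Psi(x)-\Psi(x^*),\qquad S(x)=\sum_i\big(\Psi(x)-\Psi(x^i)\big).$$

The *slack* of an edge $e=uv$ is $\nu_e=\rho_eI(\tau_e)-\langle\vartheta_e,\tau_e\rangle-w_e(x_u,x_v)\ge0$. Updating block $i$ sets $\nu_e=0$ on $E_i$ and leaves the other slacks unchanged. Each edge lies in exactly $m+m_e$ of the sets $E_i$, so

$$n\Gamma=F+\sum_e\nu_e,\qquad nD\Delta=S+\sum_e(m+m_e)\nu_e.\tag{3}$$

### Step 1: Bounding the Mean Gain from Below

This step adapts the usual argument for randomized coordinate descent (Richtárik and Takáč 2014). It does not use Assumption 1.

**Lemma 2.** *Let $\lambda=\mu/(\mu+\chi)$. For every balanced family, $S\ge\lambda mF$ and $\Delta\ge\lambda\Gamma/N$.*

*Proof.* Let $y=\lambda(x^*-x)$, and let $y^{(i)}$ equal $y$ on $V_i$ and zero elsewhere. Counting the blocks that contain both ends or one end of each edge gives

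$$S\ge\sum_i\big(\Psi(x)-\Psi(x+y^{(i)})\big)=m\big(\Psi(x)-\Psi(x+y)\big)+\sum_em_eJ_e,$$

where, for $e=uv$,

$$J_e=w_e(x_u+y_u,x_v+y_v)-w_e(x_u+y_u,x_v)-w_e(x_u,x_v+y_v)+w_e(x_u,x_v).$$

Lemma 1 gives $|J_e|\le\Lambda_e\|y_u\|\|y_v\|$, so $\sum_em_eJ_e\ge-\frac12m\chi\lambda^2\|x-x^*\|^2$. Strong convexity gives

$$\Psi(x)-\Psi(x+y)\ge\lambda F+\tfrac12\mu\lambda(1-\lambda)\|x-x^*\|^2.$$

The quadratic terms cancel because $\mu(1-\lambda)=\chi\lambda$. The second claim follows from Equation 3. $\square$

### Step 2: Bounding the Decrease of the Mean Gain

**Lemma 3.** *Under Assumption 1,*

$$\frac1D\sum_i\Delta(\theta,T_i(\theta,\tau))\le\Big(1-\frac1{2N}\Big)\Delta(\theta,\tau).$$

*Proof.* We show that $R=S-mF$ has a small Hessian.

Let $\Psi_i$ collect the terms of $\Psi$ indexed by $V_i$ and $E_i$. Let $\hat\Psi_i(x)=\Psi_i(x^i)$ be its minimum over the beliefs in $V_i$. Since $\sum_i\Psi_i=m\Psi+\sum_em_ew_e$, we have

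$$R=\sum_em_ew_e-\sum_i\hat\Psi_i+m\Psi(x^*).\tag{4}$$

The node entropies at $x$, whose Hessians are unbounded, have cancelled. By Lemma 1, the Hessian of the first sum has norm at most $m\chi$.

The function $\hat\Psi_i$ depends only on beliefs outside $V_i$, and it is smooth by the implicit function theorem. Its Hessian is a Schur complement. With all derivatives on the right evaluated at $x^i$,

$$\langle y,\nabla^2\hat\Psi_i\,y\rangle=\sum_{uv:\ u\in V_i,\ v\notin V_i}\langle y_v,\nabla^2_{vv}w_{uv}\,y_v\rangle-\langle f,\mathcal H^{-1}f\rangle.$$

Here $\mathcal H\succeq\mu\,\mathrm{Id}$ is the Hessian of $\Psi$ in the coordinates of $V_i$, and $f_u=\sum_{v\notin V_i}\nabla^2_{uv}w_{uv}\,y_v$ for $u\in V_i$. Cauchy–Schwarz gives $\|f_u\|^2\le\Lambda\sum_{v\notin V_i}\Lambda_{uv}\|y_v\|^2$. Therefore

$$|\langle y,\nabla^2\hat\Psi_i\,y\rangle|\le\Big(1+\frac\Lambda\mu\Big)\sum_{uv:\ u\in V_i,\ v\notin V_i}\Lambda_{uv}\|y_v\|^2.$$

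When we sum over $i$, each ordered edge $(u,v)$ appears $m_{uv}$ times. Equation 4 now gives

$$\|\nabla^2R\|\le m\chi(2+\Lambda/\mu)\le m\mu/7.\tag{5}$$

Both $S$ and $F$ are minimized at the positive point $x^*$, so $\nabla R(x^*)=0$. Equation 5 and strong convexity imply

$$\|\nabla R(x)\|\le\frac{m\mu}7\sqrt{2F/\mu}.$$

Strong convexity within each block gives $\sum_i\|x^i-x\|^2\le2S/\mu$. Each vertex lies in $m$ blocks, so $\|\sum_i(x^i-x)\|^2\le2mS/\mu$. By Taylor's theorem,

$$\begin{aligned}
\sum_i\big(R(x^i)-R(x)\big)&\le\Big\langle\nabla R(x),\sum_i(x^i-x)\Big\rangle+\frac{m\mu}{14}\sum_i\|x^i-x\|^2\\
&\le\frac m7\big(2\sqrt{mFS}+S\big).
\end{aligned}$$

Assumption 1 implies $\chi\le\mu/14$, so Lemma 2 gives $mF\le\frac{15}{14}S$. The last expression is therefore at most $mS/2$. Since $\sum_i(F(x^i)-F(x))=-S$ and $S=mF+R$,

$$\frac1D\sum_i\big(S(x^i)-S(x)\big)\le-\frac{mS}{2D}=-\frac S{2N}.$$

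Finally, each slack is set to zero with probability at least $1/N$ and is otherwise unchanged. Equation 3 completes the proof. $\square$

### Step 3: Proving the Decrease of a Lyapunov Function

Put $\sigma=1/(4N)$, and let $\mathbb E_t$ denote expectation over $i_t$ given the past. Write $\Gamma_t,\Delta_t$ for the values at $(\theta_t,\tau_{t-1})$, and $\Gamma_t^+,\Delta_t^+$ for the values at $(\theta_t,\tau_t)$. Lemmas 2 and 3 and the definition of $\Delta$ give

$$\sigma\Gamma\le\Delta\le\Gamma,\qquad\mathbb E_t\Delta_t^+\le(1-2\sigma)\Delta_t,\qquad\mathbb E_t\Gamma_t^+=\Gamma_t-\Delta_t.\tag{6}$$

Set

$$v_t=\theta_t-\theta_{t-1},\qquad K_t=\frac{\|v_t\|^2}{2\alpha},\qquad A_t=\frac{\operatorname{dist}(\theta_t,\Theta^*)^2}{2\alpha},\qquad\mathcal E_t=L(\theta_t)-L^*.$$

These quantities are determined before $i_t$ is drawn. Our Lyapunov function is

$$P_t=K_{t+1}+\Delta_t^++\frac\sigma4(\mathcal E_t-\Gamma_t^+)+\frac{\sigma^2}4A_t.$$

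By Equation 6, $P_t\ge\frac\sigma4(\mathcal E_t+\Gamma_t^+)$ and $P_0\le C_0$.

**The energy terms.** Let $i=i_t$ and $z_t=g(\tau_t)-g(\tau_{t-1})$. Strong concavity gives $d_i(\theta_t,\tau_{t-1})\ge\frac\mu{2n}\|\tau_t-\tau_{t-1}\|^2$. Hence

$$\frac\alpha2\|z_t\|^2\le\frac{\alpha\eta}N\,d_i(\theta_t,\tau_{t-1})\le\sigma\,d_i(\theta_t,\tau_{t-1}).\tag{7}$$

The beliefs $\tau_t$ are also feasible for the update of block $i$ at $\theta_{t-1}$, so

$$d_i(\theta_{t-1},\tau_{t-1})\ge d_i(\theta_t,\tau_{t-1})-\langle z_t,v_t\rangle.\tag{8}$$

The proximal map is nonexpansive, so $\|v_{t+1}\|\le\|v_t-\alpha z_t\|$. Expanding the square and using Equations 7 and 8 gives

$$\mathbb E_tK_{t+1}\le K_t+\Delta_{t-1}^+-\Delta_t+\sigma\Delta_t.$$

With Equation 6, this becomes

$$\mathbb E_t[K_{t+1}+\Delta_t^+]\le K_t+\Delta_{t-1}^+-\sigma\Delta_t.\tag{9}$$

Using $K_{t+1}\le2K_t+\alpha\|z_t\|^2$ instead, we also obtain

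$$\mathbb E_t[K_{t+1}+\Delta_t^+]\le2K_t+\Delta_t.\tag{10}$$

**The remaining terms.** The point $\theta_t$ minimizes the $(1/\alpha)$-strongly convex function $\Phi(\cdot,\tau_{t-1})+\|\cdot-\theta_{t-1}\|^2/(2\alpha)$. Thus, for every $\theta\in\Theta$,

$$L^*+\mathcal E_t-\Gamma_t+K_t+\frac{\|\theta_t-\theta\|^2}{2\alpha}\le\Phi(\theta,\tau_{t-1})+\frac{\|\theta_{t-1}-\theta\|^2}{2\alpha}.$$

Choose first $\theta=\theta_{t-1}$, and then the point of $\Theta^*$ nearest to $\theta_{t-1}$. This gives

$$\mathcal E_t-\Gamma_t\le\mathcal E_{t-1}-\Gamma_{t-1}^+-2K_t,\qquad A_t\le A_{t-1}+\Gamma_t-\mathcal E_t.\tag{11}$$

**Combining the bounds.** Equations 6, 9 and 11 yield

$$\begin{aligned}
\mathbb E_tP_t-P_{t-1}&\le-\sigma\Delta_t+\frac\sigma4(\Delta_t-2K_t)+\frac{\sigma^2}4(\Gamma_t-\mathcal E_t)\\
&\le-\frac\sigma2(K_t+\Delta_t)-\frac{\sigma^2}4\mathcal E_t.
\end{aligned}$$

Equation 1 gives $A_t\le\mathcal E_t/(\alpha\beta)$. With Equation 10,

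$$\mathbb E_tP_t\le2(K_t+\Delta_t)+\frac{\sigma^2}4\Big(\frac1\sigma+\frac1{\alpha\beta}\Big)\mathcal E_t.$$

Since $1/\delta=4/\sigma+1/(\alpha\beta)$, the last two displays imply $(1+\delta)\mathbb E_tP_t\le P_{t-1}$. Iterating proves the theorem. $\square$

## Proof of Theorem 2

Fix a sufficiently large integer $s$, and set

$$\xi=s^{-3},\qquad T=3s^2,\qquad h=s^6,\qquad k=\lceil e^{T+s/4}\rceil.$$

Call the vertices of degree $k$ *centers* and those of degree $h$ *gates*. Let $U$ be the set of centers, and write $x_v=\tau_v(1)$.

The parameter lies in $\Theta=[-2,s]$, and $r$ is the indicator of $\Theta$. State 1 has potential $\theta$ at a center and $\theta/k$ at a gate. An edge has potential $-(s+1)$ when its center is 1 and its gate is 0. All other potentials vanish. Take

$$\bar w=\frac{|U|}{sn},\qquad B^*=-\mu\Big(\sum_vH(\tau_v)+\sum_eH(\tau_e)\Big),\qquad\mu=\frac{\xi}{10k(k+1)\log4}.$$

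Averaging the beliefs over centers, over gates, and over edges preserves local consistency and does not decrease $\Phi$. Hence $L$ is a maximum over a single edge belief, and it does not depend on $G$. That maximizer is interior and the feature is nonconstant, so $L''>0$ on the compact interval $\Theta$. Claim 1 follows from Lemma 2, because $\chi\le k\Lambda_e$ is bounded by an absolute constant.

Let $C_1=n/|U|=1+k/h$, and let $\bar x$ be the mean belief of the centers. Before projection, each iteration adds $\mathrm{vel}/N$ to $\theta$, where

$$\frac1s-\bar x-\frac1h\le\mathrm{vel}\le\frac1s-\bar x.\tag{12}$$

In particular, $-1\le\mathrm{vel}\le1/s$. For large $s$, we also have

$$\mathrm{vel}\ge\frac1{2s}\quad\text{if all but a fraction }7\xi\text{ of the centers satisfy }x_u\le3\xi.\tag{13}$$

**Lemma 4.** *After a block update, every center $u$ and gate $a$ in the block satisfy the following, with minima and maxima taken over neighbors.*

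- *(a) If $\theta\ge1/10$, then $x_a\ge1-\xi$ and $x_u\ge\min_{a'}x_{a'}-\xi$.*
- *(b) If $\theta\le-1/10$, then $x_u\le\xi$ and $x_a\le\max_{u'}x_{u'}+\xi$.*
- *(c) For every $\theta\in\Theta$, $x_u\le\min_{a'}x_{a'}+\xi$.*

*Proof.* The block maximizer cannot be improved by changing one $x_v$ and its incident edge beliefs. After maximizing over those edge beliefs, the terms of $n\Phi$ that involve them or $x_v$ equal

$$\vartheta_v(1)\,x_v-(s+1)\sum_{ua\ni v}(x_u-x_a)_+,$$

up to an error in $[0,\mu(k+1)\log4]=[0,\xi/(10k)]$. Suppose that one of the inequalities fails. Move $x_v$ to its stated bound with $\xi$ omitted. The displayed expression rises with slope at least $1/(10k)$ over a distance greater than $\xi$, which contradicts optimality. $\square$

Call a vertex *low* if $x_v\le2\xi$ and *high* if $x_v\ge1-2\xi$. Call the state *charged* if $0\le\theta\le1/10$ and at least $9/10$ of the centers are high. The initial state is charged, by Lemma 4(a) applied to the block $V$. We show that a charged state leads to another after one full oscillation.

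We measure time in passes. A vertex is missed during $t$ passes with probability $(1-1/N)^{tN}\le e^{-t}$. Since $N\ge n/b\ge C_2$, a large $C_2$ makes the rounding of times negligible.

Each random fraction below is a function of $O(N)$ independent draws that follow a stopping time. Changing one draw changes it by $O(b/n)$. Since $N\le n$, the bounded differences inequality (McDiarmid 1989) places it within any fixed positive constant of its mean, except with probability $e^{-\Omega(n/b^2)}$. This is the meaning of "with high probability" below. The implied constants depend only on $s$.

### Step 1: Switching Off

Start from a charged state. During the first pass, each center is missed with probability at least $0.36$. With high probability, a fraction $0.32$ of the centers are high and missed. Equation 12 then gives $\mathrm{vel}\le-0.31$ throughout the pass, so $\theta\le-0.21$ at its end. Since $\mathrm{vel}\le1/s$, we have $\theta\le-1/10$ for the next $s/10$ passes.

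Split those passes into two halves. By Lemma 4(b), a center visited in the first half has $x_u\le\xi$. A gate becomes low if all its centers are visited in the first half and it is visited in the second. Each of these events fails with probability at most $(h+1)e^{-s/20}\le\xi/2$.

With high probability, these events hold for all but a fraction $\xi$ of the centers and of the gates. Those vertices stay low while $\theta\le-1/10$. By Equation 13, $\theta$ crosses $-1/10$ within $4s$ further passes. Restart the clock at the last iteration before this crossing. This is a stopping time, because $(\theta_t,\tau_t)$ determines $\theta_{t+1}$.

### Step 2: Bounding the Delay from Below

Call a center *held* if one of its gates is low at time 0 and is missed throughout $[0,T]$. By Lemma 4(c), a held center that starts low satisfies $x_u\le3\xi$ throughout $[0,T]$.

Call a block *shared* for an edge $ua$ if it contains $a$ and another gate of $u$. Consider a block with $j\le b$ gates that is shared for $f$ edges. These edges form a forest, since a cycle among them would have length at most $2b$. They meet at most $j$ gates and at most $f/2$ centers. Thus $f\le j+f/2$, so $f\le2j$.

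There are $|E|/h$ gates, each in $m$ blocks. Averaged over edges, the probability of drawing a shared block during $[0,T]$ is therefore at most $2T/h\le\xi$.

Call an edge *bad* if such a block is drawn, or if its gate is not low at time 0. The expected fraction of bad edges is at most $2\xi$. Hence the expected fraction of centers with more than $k/2$ bad edges is at most $4\xi$.

Fix a center $u$. Condition on the times and values of all draws in $[0,T]$ that contain at least two of its gates. This determines its bad edges, and we suppose that there are at most $k/2$. The other draws are conditionally independent. Each contains at most one gate of $u$, and it contains any given gate with probability at most $1/(N-k)$.

Let $Z$ count the edges of $u$ that are not bad and whose gates are missed. For large $N$,

$$\mathbb EZ\ge\frac k2\Big(1-\frac1{N-k}\Big)^{TN}\ge\frac{e^{s/4}}3.$$

The indicators in $Z$ are pairwise negatively correlated, because $1-p-p'\le(1-p)(1-p')$. Chebyshev's inequality gives $\Pr(Z=0)\le1/\mathbb EZ\le\xi$.

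The expected fraction of centers that are not held is thus at most $5\xi$. With high probability, all but a fraction $7\xi$ of the centers both start low and are held. Equation 13 then applies throughout $[0,T]$. It gives $\theta\ge1/10$ on $[s/2,T]$. Since $T/(2s)=3s/2$, it also gives $\theta=s$ at time $T$.

### Step 3: Returning to a Charged State

Since $\mathrm{vel}\ge-1$, we have $\theta\ge1/10$ on all of $[s/2,\,T+0.9s]$. By Lemma 4(a), a center becomes high if all its gates are visited during $[s/2,\,T+0.8s]$ and it is visited during the next $0.1s$ passes. This event depends only on the draws, and it fails with probability at most

$$ke^{-T-0.3s}+e^{-0.1s}\le2e^{-s/20}+e^{-s/10}\le0.05.$$

With high probability, it holds for a fraction $0.94$ of the centers. These centers stay high while $\theta\ge1/10$, and then Equation 12 gives $\mathrm{vel}\le-1/2$. Within $2s$ further passes, $\theta$ enters $[0,1/10)$. The update at that iteration changes at most $b$ centers, so the state is charged again.

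Each cycle lasts $O(N)$ iterations and visits both $\theta\le-1/10$ and $\theta=s$. Conditional on its charged starting state, it fails with probability $e^{-\Omega(n/b^2)}$. For small $c_1$ and large $C_2$, a union bound over $e^{c_1n/b^2}$ cycles proves Claim 2. $\square$
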